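# Sign-Based Optimizers Under Heavy-Tailed Noise: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Tao, Wan, Luo and Zhang proved that SignSGD, Lion, Muon and Muonlight converge at the rate $O(T^{-\frac{p-1}{3p-2}})$, with no explicit dimension factor, when the noise has only a $p$th moment and both noise and curvature may grow with the gradient. Their proof rests on two non-Euclidean martingale inequalities, derived from regret bounds for AdaGrad and one-sided Shampoo. We give one short proof of all four theorems, with the original hyperparameters, that needs neither inequality. A predictable scalar splits each noise vector in two. One part has a deterministic moment bound and is handled by the parallelogram law. The other is handled by the triangle inequality. A comparison of two tangent planes replaces the Hessian and Grönwall arguments, and removes the assumption of twice differentiability.

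**Keywords:** heavy-tailed noise, SignSGD, Lion, Muon, generalized smoothness, martingales

## 1 Introduction

Lion (Chen et al., 2023) and Muon (Jordan et al., 2024) are used to train language models, whose gradient noise is often heavy-tailed. Yu et al. (2026a) analyzed these methods, together with SignSGD (Bernstein et al., 2018) and Muonlight (J. Liu et al., 2025), when the noise has a finite $p$th moment for some $p\in(1,2]$. Their main result, stated once for each optimizer, bounds the average $\ell_1$ or nuclear norm of the gradient by $O(T^{-\frac{p-1}{3p-2}})$.

The hard step is to bound the noise accumulated in the momentum, and it presents two obstacles. First, the error is measured in a non-Euclidean norm. Second, the noise level depends on the gradient. A direct $p$th moment estimate therefore produces $p$th moments of gradients, whereas the descent inequality controls only first moments. Yu et al. overcome both by constructing auxiliary online learners, converting their regret bounds into martingale inequalities, and estimating the resulting square functions by a backward recursion of conditional expectations. This leads to a question.

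> Can the same theorems be proved with elementary Euclidean moment estimates alone?

They can. The contributions of this note are the following.

- We separate the constant part of the noise level from the gradient-dependent part before summing over time (Lemma 1). No square function appears, so both regret analyses, both non-Euclidean martingale inequalities and the backward recursion are unnecessary.
- We bound the change of the gradient by comparing tangent planes (Lemma 4), without second derivatives.
- We deduce all four theorems from one proposition. The bounds are explicit for every $T$ and cover all the original hyperparameter ranges.

The complete proof is Appendix A. It takes no lemma from the literature.

## 2 Related Work

**Heavy-tailed noise.** The outline of our argument, a descent inequality plus an unrolled momentum error, is due to Cutkosky and Mehta (2020). Absorbing gradient-dependent errors into the descent term follows Jin et al. (2021) and Liu and Zhou (2025). The latter introduced the gradient-dependent $p$th moment condition in Euclidean space and treated it with a square-function inequality, which Yu et al. (2026a) extended. For a constant noise level, the inequality of von Bahr and Esseen (1965) is a standard tool (Hübler et al., 2025). Yu et al. (2026b) apply it coordinatewise in that case.

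**Vector and matrix sign methods.** Both kinds of method maximize a linear function over a norm ball (Bernstein and Newhouse, 2024; Pethick et al., 2025), and Sfyraki and Wang (2025) place Lion and Muon in a common scheme. We adopt this view. Dominating the nuclear norm by a weighted Frobenius norm is also known from the finite-variance theory (An et al., 2025, Lemma 8; Kovalev and Borodich, 2025). Our bound on the iterates under weight decay is a rearrangement of the computation of Yu et al. (2026a).

**Later analyses of Muon.** Choudhury et al. (2026) work with Frobenius-norm assumptions. Hübler et al. (2026) and Zhang and Lin (2026) assume a moment bound in the nuclear norm and use Banach-space martingale inequalities. Their complexities contain a factor $\min\{m,n\}$, which is unavoidable in their model, so they do not yield the theorems below. Tao et al. (2026) obtain a dimension-free bound under finite variance, again by the matrix martingale technique of Yu et al. (2026a).

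**Which ideas are classical?** Writing a martingale as a well-behaved part plus an absolutely summable part goes back at least to Davis (1970). Lemma 1 is a particularly easy decomposition of this kind, since it needs no truncation or recentering. Berger et al. (2020) showed that a uniform two-sided Taylor bound implies a Lipschitz gradient, and Lemma 4 is a local version with a variable constant. What is new here, to our knowledge, is the use of these two devices to prove the full theorems.

## 3 Vector Sign Optimizers: SignSGD and Lion

This section and the next state the results. Theorems 1–4 are numbered as in Yu et al. (2026a).

### 3.1 Notations and Assumptions

Fix $p\in(1,2]$, put $q=(p-1)/p$, and write $[T]=\{1,\dots,T\}$. The starting point $x_1$ is deterministic. We abbreviate $\nabla_t=\nabla f(x_t)$ and read $1/0$ as $\infty$. The first two assumptions are shared with the matrix setting.

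**Assumption 1 (Lower bound).** The function $f$ is differentiable, and $\Delta:=f(x_1)-\inf f<\infty$.

**Assumption 2 (Sampling).** Let $\mathcal F_t$ be generated by the samples of the first $t$ steps. Given $\mathcal F_{t-1}$, the samples $g_t^1,\dots,g_t^B$ are independent with mean $\nabla_t$.

We write $g_t=\frac1B\sum_jg_t^j$ and $n_t=g_t-\nabla_t$. For $f:\mathbb R^d\to\mathbb R$, fix $\mathbf l_0,\mathbf l_1,\boldsymbol\sigma_0,\boldsymbol\sigma_1\in\mathbb R_+^d$ and define the scalars
$$L_0=\|\mathbf l_0\|_1,\qquad L_1=\|\mathbf l_1\|_\infty,\qquad \sigma_0=\|\boldsymbol\sigma_0\|_1,\qquad \sigma_1=\|\boldsymbol\sigma_1\|_\infty .$$

**Assumption 3a (Smoothness).** Whenever $\|u\|_\infty\le1/L_1$,
$$|f(x+u)-f(x)-\langle\nabla f(x),u\rangle|\le\frac12\sum_{i=1}^d\big(\mathbf l_{0,i}+\mathbf l_{1,i}|\partial_if(x)|\big)u_i^2 .$$

**Assumption 4a (Noise).** For all $t,j,i$,
$$\mathbb E\big[|g^j_{t,i}-\nabla_{t,i}|^p\mid\mathcal F_{t-1}\big]\le\boldsymbol\sigma_{0,i}^p+\boldsymbol\sigma_{1,i}^p|\nabla_{t,i}|^p .$$

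In this setting $\|\cdot\|$ is the $\ell_\infty$ norm and $\|\cdot\|_\star$ is its dual, the $\ell_1$ norm.

### 3.2 Convergence Theory for SignSGD and Lion

The four tunings of Yu et al. differ only in three numerical constants $(A,\kappa,K)$:
$$
\begin{gathered}
B=\max\big\{1,\lceil(A\sigma_1)^{1/q}\rceil\big\},\qquad
\alpha=\min\Big\{1,\;B^{\frac{2p-2}{3p-2}}\Big(\frac{\Delta L_0}{\sigma_0^2T}\Big)^{\frac p{3p-2}}\Big\},\\
\eta=\min\Big\{\sqrt{\frac{\kappa\Delta\alpha}{L_0T}},\;\frac{\alpha}{KL_1}\Big\},\qquad \beta_2=1-\alpha .
\end{gathered}\tag{1}
$$
These formulas presuppose $\Delta,L_0,\sigma_0>0$. Set
$$R=\max\Big\{(\Delta L_0)^{\frac{p-1}{3p-2}}\,\sigma_0^{\frac p{3p-2}}\,(BT)^{-\frac{p-1}{3p-2}},\ \sqrt{\Delta L_0/T}\Big\}.$$
Each theorem will assert, for every $T\ge1$, a bound
$$\bar G:=\frac1T\sum_{t=1}^T\mathbb E\|\nabla_t\|_\star\le C_1R+C_2\,\frac{K\Delta L_1+2D}{\Delta L_0}\,R^2 .\tag{2}$$
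Here $D$ accounts for the initial momentum. In the vector setting, $D=4B^{-q}(\sigma_0+\sigma_1\|\nabla_1\|_1)$.

Neither $B$ nor $D$ depends on $T$. As $T\to\infty$, the first entry of $R$ dominates and the $R^2$ term has lower order. Hence (2) gives the rate stated by Yu et al.,
$$\bar G=O\Big((\Delta L_0)^{\frac{p-1}{3p-2}}\,\sigma_0^{\frac p{3p-2}}\,(BT)^{-\frac{p-1}{3p-2}}\Big).$$

Lion starts from $m_0=g_1$ and iterates
$$v_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad m_t=\beta_2m_{t-1}+(1-\beta_2)g_t,\qquad x_{t+1}=x_t-\eta\,\mathrm{sign}(v_t)-\eta\lambda x_t .$$
SignSGD with momentum is the case $\beta_1=\beta_2$, $\lambda=0$.

**Theorem 1 (SignSGD).** *Let Assumptions 1, 2, 3a and 4a hold, and use (1) with $(A,\kappa,K)=(64\sqrt2,\frac29,32)$. Then SignSGD satisfies (2) with $(C_1,C_2)=(41,2)$.*

**Theorem 2 (Lion).** *Under the same assumptions, use (1) with $(A,\kappa,K)=(144\sqrt2,\frac8{33},120)$. Let $\beta_1\in[1-\alpha^q,1]$ and*
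$$0\le\eta\lambda\le1-2^{-1/T},\qquad\lambda\|x_1\|\le\tfrac13 .\tag{3}$$
*Then Lion satisfies $\lambda\|x_t\|_\infty\le\frac23$ for $t\in[T]$, and (2) holds with $(C_1,C_2)=(133,6)$.*

**Remark.** The $O(\cdot)$ of Yu et al. has the same meaning as ours. Their proof for SignSGD ends with the same lower-order terms and the leading constant $44\sqrt2$. They also assume that $f$ is twice differentiable almost everywhere, which is not needed here.

## 4 Matrix Sign Optimizers: Muon and Muonlight

### 4.1 Notations and Assumptions

Now $x_t$, $g_t$ and $\nabla_t$ lie in $\mathbb R^{m\times n}$, with $\langle X,Y\rangle=\mathrm{tr}(X^\top Y)$. In this setting $\|\cdot\|$ is the operator norm and $\|\cdot\|_\star$ is its dual, the nuclear norm. Write $|X|_{\rm m}=(XX^\top)^{1/2}$, so that $\mathrm{tr}|X|_{\rm m}=\|X\|_\star$. For $P\succ0$ let $\|X\|_P^2=\mathrm{tr}(X^\top PX)$. If $X=U\Sigma V^\top$ is a reduced singular value decomposition, then $\mathrm{msign}(X)=UV^\top$.

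Fix $\mathbf L_0,\mathbf L_1,\mathbf V_0,\mathbf V_1\in\mathbb R^{m\times n}$, with $\mathbf L_0$ and $\mathbf V_0$ of full row rank, and define
$$L_0=\|\mathbf L_0\|_\star,\quad L_1=\|\mathbf L_1\|,\quad\sigma_0=\|\mathbf V_0\|_\star,\quad\sigma_1=\|\mathbf V_1\|,\quad D=\|\nabla_1\|_\star .$$

**Assumption 3b (Smoothness).** Let $\mathbf L(x)=|\mathbf L_0|_{\rm m}+|\nabla f(x)\mathbf L_1^\top|_{\rm m}$. Whenever $\|u\|\le1/L_1$,
$$\|\nabla f(x+u)-\nabla f(x)\|_{\mathbf L(x)^{-1}}\le\|u\|_{\mathbf L(x)} .$$

**Assumption 4b (Noise).** For all $t,j$,
$$\mathbb E\Big[\sigma_0^{p/2}\,\|g_t^j-\nabla_t\|^p_{|\mathbf V_0|_{\rm m}^{-1}}\;\Big|\;\mathcal F_{t-1}\Big]\le\sigma_0^p+|\langle\mathbf V_1,\nabla_t\rangle|^p .$$

### 4.2 Convergence Theory for Muon and Muonlight

Muonlight starts from $M_0=0$ and iterates
$$M_t=\beta_2M_{t-1}+g_t,\qquad x_{t+1}=x_t-\eta\,\mathrm{msign}(\beta_1M_t+g_t)-\eta\lambda x_t .$$
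Muon uses the same buffer and the update $x_{t+1}=x_t-\eta\,\mathrm{msign}(M_t)$. As in the original theorems, the matrix sign is computed exactly.

**Theorem 3 (Muon).** *Let Assumptions 1, 2, 3b and 4b hold, and use (1) with $(A,\kappa,K)=(64\sqrt2,\frac25,16)$. Then Muon satisfies (2) with $(C_1,C_2)=(42,2)$.*

**Theorem 4 (Muonlight).** *Under the same assumptions, use (1) with $(A,\kappa,K)=(5958,\frac4{15},\frac{625}3)$. Assume (3), and let $\beta_1\in[0,1]$ satisfy $\beta_1\ge\beta_2-\frac12$. Then Muonlight satisfies $\lambda\|x_t\|\le\frac23$ for $t\in[T]$, and (2) holds with $(C_1,C_2)=(230,6)$.*

This range of $\beta_1$ contains the original one, which requires $|\beta_1-\beta_2|\le3/20$.

## 5 Why Euclidean Tools Suffice

### 5.1 Four Optimizers as One Recursion

All four methods are instances of
$$m_t=(1-\alpha)m_{t-1}+\alpha g_t,\qquad v_t=(1-\gamma)m_{t-1}+\gamma g_t,\qquad x_{t+1}=x_t-\eta(u_t+\lambda x_t),\tag{4}$$
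where $u_t$ is $\mathcal F_t$-measurable, $\|u_t\|\le1$ and $\langle v_t,u_t\rangle=\|v_t\|_\star$. We analyze (4) once.

**Proposition 1.** *In either setting, run (4) with $\alpha\in(0,1]$, $\gamma\in[0,1]$ and $\eta>0$, subject to (3). Let $c=2/3$; if $\lambda=0$, one may also take $c=0$. Put $r=(1+c)\eta$ and suppose that*
$$\frac{5rL_1}\alpha+\frac{8\sigma_1}{B^q}\le\frac{1-c}2 .\tag{5}$$
*Then $\lambda\|x_t\|\le c$ for $t\in[T]$, and*
$$\frac{1-c}2\,\bar G\le\frac\Delta{\eta T}+\frac{5rL_0}\alpha+\frac{8\sigma_0(\alpha^q+\gamma)}{B^q}+\frac{2\,\mathbb E\|m_0-\nabla_1\|_\star}{\alpha T}.\tag{6}$$

### 5.2 Splitting the Noise

Call $|\cdot|$ a *Euclidean seminorm* if $|y|=\|\Phi y\|_2$ for a fixed linear map $\Phi$. Both noise assumptions are stated in such seminorms. Assumption 4a uses $d$ of them, whose sum is the $\ell_1$ norm. Assumption 4b uses one, which dominates the nuclear norm. So the first obstacle disappears if we pass to these seminorms before estimating the martingale.

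The second obstacle, the random noise level, is removed by the following lemma.

**Lemma 1 (Predictable splitting).** *Let $|\cdot|$ be a Euclidean seminorm, and let $\xi_1,\dots,\xi_N$ be martingale differences with*
$$\mathbb E\big[|\xi_k|^p\mid\mathcal F_{k-1}\big]\le(a_k+b_k)^p,$$
*where $a_k\ge0$ is deterministic and $b_k\ge0$ is integrable and $\mathcal F_{k-1}$-measurable. Then*
$$\mathbb E\Big|\sum_k\xi_k\Big|\le2\Big(\sum_ka_k^p\Big)^{1/p}+\sum_k\mathbb E\,b_k .$$

The proof divides $\xi_k$ in the proportion $a_k:b_k$. Only the first share needs cancellation over time. In our application the mini-batch has already made $b_k$ a small multiple of the gradient, so the descent term absorbs the second share.

The table shows what replaces each part of the original proof.

| Task | Yu et al. (2026a) | This note |
|---|---|---|
| Noise in the $\ell_1$ norm | AdaGrad regret, then a square-function inequality | Parallelogram law (Lemma 2) |
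| Noise in the nuclear norm | One-sided Shampoo regret, operator monotonicity, a trace inequality | The same lemma and Cauchy–Schwarz |
| Gradient-dependent noise | Backward conditional recursion in each setting | One scalar split (Lemma 1) |
| Gradient change for vectors | Hessians, polarization, Grönwall | Two tangent planes (Lemma 4) |
| Convergence | Four arguments | Proposition 1 |

The two martingale inequalities of Yu et al. remain of independent interest. We neither use nor reprove them.

## 6 Conclusion

The heavy-tailed guarantees for SignSGD, Lion, Muon and Muonlight follow from the usual analysis of normalized momentum and two short observations. The noise can be split by a predictable scalar, and nearby tangent planes have nearby slopes. The argument retains gradient-dependent noise and curvature, both momentum parameters, weight decay and the original tuning, and it introduces no dimension factor.

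## Appendix A. Analysis for the Four Optimizers

### A.1 Vector and Matrix Calculus

For $P\succ0$ we have $\|U\|_P^2=\mathrm{tr}(PUU^\top)\le\mathrm{tr}(P)\|U\|^2$. Cauchy–Schwarz gives $\langle Y,U\rangle\le\|Y\|_{P^{-1}}\|U\|_P$. Maximizing over $\|U\|\le1$ yields
$$\|Y\|_\star\le\sqrt{\mathrm{tr}\,P}\;\|Y\|_{P^{-1}} .\tag{7}$$

Put $L(x)=L_0+L_1\|\nabla f(x)\|_\star$. In both settings,
$$|f(x+u)-f(x)-\langle\nabla f(x),u\rangle|\le\tfrac12L(x)\|u\|^2\qquad\text{if }\|u\|\le1/L_1 .\tag{8}$$
For vectors, use $u_i^2\le\|u\|^2$ in Assumption 3a. For matrices, $\mathrm{tr}\,\mathbf L(x)=L_0+\|\nabla f(x)\mathbf L_1^\top\|_\star\le L(x)$. Thus Cauchy–Schwarz and Assumption 3b give, for $s\in[0,1]$,
$$|\langle\nabla f(x+su)-\nabla f(x),u\rangle|\le s\|u\|^2_{\mathbf L(x)}\le sL(x)\|u\|^2,$$
and (8) follows by integrating over $s$.

### A.2 Technical Lemmas

We first recall the classical von Bahr–Esseen inequality, with its proof.

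**Lemma 2.** *If $|\cdot|$ is a Euclidean seminorm and $\xi_1,\dots,\xi_N$ are martingale differences with $\mathbb E|\xi_k|^p<\infty$, then $\mathbb E|\sum_k\xi_k|^p\le2\sum_k\mathbb E|\xi_k|^p$.*

*Proof.* The function $s\mapsto s^{p/2}$ is concave and subadditive, so the parallelogram law gives
$$|x+y|^p+|x-y|^p\le2\big(|x|^2+|y|^2\big)^{p/2}\le2|x|^p+2|y|^p .$$
Take $x=\xi_1+\dots+\xi_{k-1}$ and $y=\xi_k$. By conditional Jensen, $\mathbb E|x-y|^p\ge\mathbb E|x|^p$. Hence $\mathbb E|x+y|^p\le\mathbb E|x|^p+2\mathbb E|y|^p$. Sum over $k$. ∎

*Proof of Lemma 1.* Let $\theta_k=a_k/(a_k+b_k)$, with $0/0=0$. Since $\theta_k\in[0,1]$ is $\mathcal F_{k-1}$-measurable, the $\theta_k\xi_k$ are martingale differences, and $\mathbb E|\theta_k\xi_k|^p\le a_k^p$. Jensen's inequality and Lemma 2 give
$$\mathbb E\Big|\sum_k\theta_k\xi_k\Big|\le\Big(2\sum_ka_k^p\Big)^{1/p}.$$
For the remainder, conditional Jensen gives $\mathbb E[|(1-\theta_k)\xi_k|\mid\mathcal F_{k-1}]\le(1-\theta_k)(a_k+b_k)=b_k$. The triangle inequality finishes the proof. ∎

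**Lemma 3 (Weighted noise).** *In either setting, suppose $\nabla_1,\dots,\nabla_N$ are bounded random variables. For deterministic $w_1,\dots,w_N\ge0$,*
$$\mathbb E\Big\|\sum_kw_kn_k\Big\|_\star\le\frac4{B^q}\Big(\sigma_0\|w\|_p+\sigma_1\sum_kw_k\,\mathbb E\|\nabla_k\|_\star\Big).$$

*Proof.* Suppose a Euclidean seminorm satisfies $\mathbb E[|g_k^j-\nabla_k|^p\mid\mathcal F_{k-1}]\le a^p+b_k^p$, with $a\ge0$ deterministic and $b_k\ge0$ bounded and $\mathcal F_{k-1}$-measurable. Lemma 2, applied to the $k$th batch conditionally on $\mathcal F_{k-1}$, gives
$$\mathbb E\big[|n_k|^p\mid\mathcal F_{k-1}\big]\le2B^{1-p}(a^p+b_k^p)\le\big(2B^{-q}(a+b_k)\big)^p .$$
Lemma 1 with $\xi_k=w_kn_k$ then gives
$$\mathbb E\Big|\sum_kw_kn_k\Big|\le\frac4{B^q}\Big(a\|w\|_p+\sum_kw_k\,\mathbb E\,b_k\Big).$$

For vectors, take $|y|=|y_i|$, $a=\boldsymbol\sigma_{0,i}$ and $b_k=\sigma_1|\nabla_{k,i}|$, and sum over $i$.

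For matrices, take $|Y|=\sqrt{\sigma_0}\,\|Y\|_{|\mathbf V_0|_{\rm m}^{-1}}$, $a=\sigma_0$ and $b_k=\sigma_1\|\nabla_k\|_\star\ge|\langle\mathbf V_1,\nabla_k\rangle|$. By (7), $\|Y\|_\star\le|Y|$. ∎

**Lemma 4 (Two tangent planes).** *If $0<r\le1/L_1$ and $\|x-y\|\le r$, then*
$$\|\nabla f(x)-\nabla f(y)\|_\star\le r\big(L(x)+L(y)\big).$$

*Proof.* Let $h$ be the difference of the affine functions tangent to $f$ at $x$ and at $y$. Each point of the ball of radius $r/2$ about $(x+y)/2$ is within $r$ of both $x$ and $y$. By (8), $|h|\le\frac{r^2}2(L(x)+L(y))$ on this ball. Since $h$ is affine, its maximum and minimum on the ball differ by exactly $r\|\nabla f(x)-\nabla f(y)\|_\star$. This difference is at most $2\max|h|$. ∎

### A.3 Proof of Proposition 1

**Step length.** The update gives $\|x_{t+1}\|\le(1-\eta\lambda)\|x_t\|+\eta$, and hence
$$1-\lambda\|x_{t+1}\|\ge(1-\eta\lambda)(1-\lambda\|x_t\|).$$
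By (3), $1-\lambda\|x_t\|\ge\frac12\cdot\frac23$ for $t\in[T]$. So $\lambda\|x_t\|\le c$ and $\|x_{t+1}-x_t\|\le r$. Condition (5) implies $rL_1\le1/10$, so Lemma 4 gives
$$\|\nabla_t-\nabla_{t+1}\|_\star\le r\big(L(x_t)+L(x_{t+1})\big).\tag{9}$$
In particular $\|\nabla_{t+1}\|_\star\le2\|\nabla_t\|_\star+3rL_0$. The gradients are therefore bounded random variables, $\bar G$ is finite, and Lemma 3 applies. Write
$$\bar L=\frac1T\sum_{t=1}^T\mathbb E\,L(x_t)=L_0+L_1\bar G .$$

**Momentum error.** Let $e_t=m_{t-1}-\nabla_t$. Then $e_{t+1}=(1-\alpha)e_t+\alpha n_t+\nabla_t-\nabla_{t+1}$, so
$$e_t=(1-\alpha)^{t-1}e_1+\sum_{k<t}w_{t,k}\,n_k+\frac1\alpha\sum_{k<t}w_{t,k}(\nabla_k-\nabla_{k+1}),\qquad w_{t,k}=\alpha(1-\alpha)^{t-1-k}.$$
The array $(w_{t,k})_{k<t}$ has entries at most $\alpha$, and its row and column sums are at most $1$. Each row thus has $\ell_p$ norm at most $(\alpha^{p-1})^{1/p}=\alpha^q$. Apply Lemma 3 to the first sum and (9) to the second. Averaging over $t$ and using the column sums, we obtain
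$$\frac1T\sum_{t=1}^T\mathbb E\|e_t\|_\star\le\frac{\mathbb E\|e_1\|_\star}{\alpha T}+\frac4{B^q}\big(\alpha^q\sigma_0+\sigma_1\bar G\big)+\frac{2r\bar L}\alpha .$$
Lemma 3 with a single nonzero weight also gives $\frac1T\sum_t\mathbb E\|n_t\|_\star\le4B^{-q}(\sigma_0+\sigma_1\bar G)$. Since $v_t-\nabla_t=(1-\gamma)e_t+\gamma n_t$, it follows that
$$\frac1T\sum_{t=1}^T\mathbb E\|v_t-\nabla_t\|_\star\le\frac{\mathbb E\|e_1\|_\star}{\alpha T}+\frac4{B^q}\big((\alpha^q+\gamma)\sigma_0+\sigma_1\bar G\big)+\frac{2r\bar L}\alpha .\tag{10}$$

**Descent.** The choice of $u_t$ gives
$$\langle\nabla_t,u_t\rangle\ge\|v_t\|_\star-\|v_t-\nabla_t\|_\star\ge\|\nabla_t\|_\star-2\|v_t-\nabla_t\|_\star .$$
Also $|\langle\nabla_t,\lambda x_t\rangle|\le c\|\nabla_t\|_\star$. By (8),
$$f(x_{t+1})\le f(x_t)-\eta(1-c)\|\nabla_t\|_\star+2\eta\|v_t-\nabla_t\|_\star+\tfrac12r^2L(x_t).$$
Take expectations, sum over $t$, divide by $\eta T$, and insert (10). Since $r^2/(2\eta)\le r\le r/\alpha$, we get
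$$(1-c)\bar G\le\frac\Delta{\eta T}+\frac{2\,\mathbb E\|e_1\|_\star}{\alpha T}+\frac8{B^q}\big((\alpha^q+\gamma)\sigma_0+\sigma_1\bar G\big)+\frac{5r}\alpha\big(L_0+L_1\bar G\big).$$
By (5), the coefficient of $\bar G$ on the right is at most $(1-c)/2$. Subtracting that term proves (6). ∎

### A.4 Proof of Theorems 1–4

**Identifying the recursion.** SignSGD is (4) with $\gamma=\alpha$, and Lion is (4) with $\gamma=1-\beta_1$. For the matrix methods put $m_t=\alpha M_t$. Muon is then (4) with $\gamma=\alpha$. In these three cases $\gamma\le\alpha^q$.

For Muonlight,
$$\alpha(\beta_1M_t+g_t)=\beta_1(1-\alpha)m_{t-1}+\alpha(1+\beta_1)g_t=(\alpha+\beta_1)v_t,\qquad\text{where }\gamma=\frac{\alpha(1+\beta_1)}{\alpha+\beta_1}\in[0,1].$$
A positive factor does not change the matrix sign, so this is also an instance of (4). Since $\alpha+\beta_1\ge\frac12$, we have $\gamma\le3\alpha\le3\alpha^q$.

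In every case $\mathbb E\|m_0-\nabla_1\|_\star\le D$. This follows from Lemma 3 when $m_0=g_1$, and is the definition of $D$ when $m_0=0$.

**Checking (5).** By (1), the left side of (5) is at most $5(1+c)/K+8/A$.

- For SignSGD and Muon take $c=0$. The left side is at most $\frac5{16}+\frac8{64}<\frac12$.
- For Lion and Muonlight take $c=\frac23$. The left side is at most $\frac{25}{360}+\frac8{144}<\frac16$.

So Proposition 1 applies, and it gives the asserted bounds on $\lambda\|x_t\|$.

**Substituting the tuning.** The definition of $\alpha$ gives
$$\frac{\Delta L_0}{\alpha T}=R^2,\qquad\sigma_0\Big(\frac\alpha B\Big)^q\le R .$$
The definition of $\eta$ gives
$$\frac\Delta{\eta T}\le\frac R{\sqrt\kappa}+\frac{K\Delta L_1}{\alpha T},\qquad\frac{\eta L_0}\alpha\le\sqrt\kappa\,R .$$
Thus (6) yields
$$\bar G\le\frac2{1-c}\left[\Big(\frac1{\sqrt\kappa}+5(1+c)\sqrt\kappa+8+\frac{8\gamma}{\alpha^q}\Big)R+\frac{K\Delta L_1+2D}{\Delta L_0}\,R^2\right].$$
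For SignSGD, Lion, Muon and Muonlight, the coefficient of $R$ is at most $41$, $133$, $42$ and $230$ respectively, and $2/(1-c)$ equals $2$, $6$, $2$ and $6$. This is (2) in all four cases. ∎
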